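# Learning to Commit and to Persuade from Payoffs Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader with $m$ actions repeatedly commits to a mixed strategy against a best-responding follower with at most $n$ actions. She sees her own payoff but never his action. We assume that each of his actions is optimal by a margin $\Delta$ against some commitment. For fixed $m,n\ge3$ and fixed $0<\Delta\le1/160$, we determine her minimax regret up to logarithmic factors. With $k=\min\{m-2,\lfloor (n-3)/2\rfloor\}$, it is $T^{k/(k+1)}$ if she sees her expected payoff, and $T^{1-1/\max\{3,k+2\}}$ if she sees only a noisy sample of it. Under the same margin assumption, the first rate is also the worst-case rate for Bayesian persuasion with a known full-support prior and deterministic, state-independent sender payoffs.

## 1 Repeated persuasion when the receiver's action is hidden

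Take the prosecutor (she) and the judge (he) of [KG11], and make two changes. The defendant can be guilty in two ways, and the judge has five rulings.

| | guilty, type 1 | guilty, type 2 | innocent |
|---|---|---|---|
| convict 0 | $(1,\ 1+3s)$ | $(1,\ 1+3s)$ | $(1,\ 3s-1)$ |
| convict 1 | $(1,\ \frac32-z)$ | $(1,\ \frac12-z)$ | $(1,\ -\frac12)$ |
| convict 2 | $(1,\ z-\frac12)$ | $(1,\ z+\frac12)$ | $(1,\ -\frac12)$ |
| acquit 1 | $(0,\ \frac12-z)$ | $(0,\ -\frac12-z)$ | $(0,\ \frac12)$ |
| acquit 2 | $(0,\ z-\frac32)$ | $(0,\ z-\frac12)$ | $(0,\ \frac12)$ |

Table 1: payoffs of (prosecutor, judge). Here $s>0$ is small, and $z\in[\frac13,\frac23]$ is unknown to the prosecutor.

The judge convicts whenever innocence has posterior probability at most $\frac12$. He also convicts on a triangle of size about $s$ just beyond that line, whose position depends on $z$. A prosecutor who sees the ruling can locate the triangle by binary search. One who sees only whether she won has to try the possible positions one at a time. This leads to our question: *how fast can a player learn to commit, or to persuade, from her own payoffs alone?*

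We work first with Stackelberg games. Let $X$ be the simplex of the leader's mixed strategies, of dimension $d=m-1$. The unknown payoff matrices $A,B$ have entries in $[0,1]$, with $m\ge2$ rows and at most $n$ columns, where $n\ge3$. Write $a_j(x)=xAe_j$ and $b_j(x)=xBe_j$. The follower's response $j(x)$ maximizes $b_j(x)$, with ties broken in the leader's favor. Put $f(x)=a_{j(x)}(x)$ and $V=\max_X f$.

As in [Ano], we assume an inducibility gap (see also [WSFX22]):

$$\text{for every } j \text{ there is } x\in X \text{ with } b_j(x)\ge b_{j'}(x)+\Delta \text{ for all } j'\ne j.$$

Let $\mathcal G$ be the class of these games. The leader knows $m$, $n$ and $\Delta\in(0,1]$. In round $t$ she commits to $x_t$ and receives one of two kinds of feedback.

1. **Exact feedback.** She sees $f(x_t)$.
2. **Noisy feedback.** A row $i_t\sim x_t$ is drawn, and she sees a fresh random reward in $[0,1]$ with mean $A_{i_t,j(x_t)}$.

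Her regret is $TV-\mathbb E\sum_{t\le T}f(x_t)$. All our rates are governed by

$$k=\min\Big\{m-2,\ \Big\lfloor\frac{n-3}2\Big\rfloor\Big\}.$$

| follower's actions $n$ | 3 or 4 | 5 or 6 | 7 or 8 | 9 or 10 |
|---|---|---|---|---|
| exact feedback (Theorem 1) | polylogarithmic | $T^{1/2}$ | $T^{2/3}$ | $T^{3/4}$ |
| noisy feedback (Theorem 2) | $T^{2/3}$ | $T^{2/3}$ | $T^{3/4}$ | $T^{4/5}$ |

Table 2: minimax regret up to logarithmic factors, for $m\ge5$ and $\Delta\le1/160$.

[Ano] asks whether persuasion can be learned from one's own actions and rewards. It proposes payoff-based methods for a trivial follower and for concave $f$. Under the gap assumption it also obtains $T^{2/3}$ regret, for a learner who controls both players and samples the follower's payoffs. We keep that assumption and give the learner only her own payoffs. With exact feedback, a fifth follower action changes the regret from polylogarithmic to polynomial, provided $m\ge3$. With noisy feedback, $T^{2/3}$ becomes unattainable once $m\ge4$ and $n\ge7$.

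When the follower's action is observed, [LCM09], [PSTZ19] and [BBC+24a] learn the optimal commitment exactly. For fixed $m,n$, the last two use a number of queries polynomial in the bit precision. [BBC+24b] carries this approach over to persuasion. For payoff feedback, discretizing $X$ in the manner of [Kle04] gives regret about $T^{1-1/(m+1)}$, whatever $n$ is.

The closest work we know is [BCMG25], which obtains $\tilde O(\sqrt{nT})$ regret for piecewise linear rewards in one dimension with monotone jumps. [ZBY+23] proves dimension-dependent lower bounds for contracts, using a number of hidden actions that grows with $T$. [BBC+26] hides a small profitable region by mixing several follower types. In our hard games there is one type, the number of actions is fixed, and every best-response region is large.

Throughout, $c$ and $C$ are positive constants that depend only on $m,n,\Delta$ and may change from line to line. The notation $\tilde O$ hides such constants and powers of $\log T$ or $\log(1/\epsilon)$, with exponents depending on $m,n$. We do not optimize these factors and make no claim about running time. Lower bounds are for large $T$ or small $\epsilon$. Volumes and balls are taken in the affine hull of $X$, and $\operatorname{osc}_Qh=\sup_Qh-\inf_Qh$.

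## 2 A simpler case: Learning to commit from exact payoffs

**Theorem 1.** *Consider exact feedback on $\mathcal G$.*

*(a) An $\epsilon$-optimal commitment can be found, with probability $1-\epsilon$, in $\tilde O(\epsilon^{-k})$ rounds. Regret $\tilde O(T^{k/(k+1)})$ is achievable.*

*(b) If $k\ge1$ and $\Delta\le1/160$, then in the worst case success probability $2/3$ requires $\Omega(\epsilon^{-k})$ rounds, and the regret is $\Omega(T^{k/(k+1)})$. This holds even if $A$ is known.*

### 2.1 The upper bound: sample, fit a game, and sample again

The leader cannot identify $B$, because she cannot see the boundary between two actions that pay her the same. The algorithm therefore fits an arbitrary game to its observations, and uses that game only to decide where to sample next.

A *model* is a function $g(x)=\alpha_j(x)$, where $j$ is the least maximizer of $\beta_j(x)$ and $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n:X\to[0,1]$ are affine. Its *walls* are the nonzero functions $\beta_i-\beta_j$, rescaled to have supremum norm $1$ on $X$. The gap assumption makes ties a null set, so $f$ agrees with a model almost everywhere.

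Let $\epsilon\le\frac12$ be a power of two. Let $M$ be a large constant and put $\delta=\epsilon/M$. A *query at $x$ with threshold $\theta$* returns any number within $\delta$ of $\max\{f(x),\theta\}$. Exact feedback answers a query in one round. The error and the threshold are needed only in Section 3. A model *fits* a set of queries if $\max\{g(x),\theta\}$ is within $\delta$ of each answer.

For a list $\mathcal L$ of affine functions and widths $\ell_h\in\{2,1,\frac12,\dots,\epsilon\}$, let

$$R(\ell)=\{x\in X:\ |h(x)|\le\ell_h\text{ for all }h\in\mathcal L\}.$$

To sample from $p_{\mathcal L}$, choose $\ell$ uniformly among the width vectors with $\operatorname{vol}R(\ell)>0$, and then choose a uniform point of $R(\ell)$. Our lists have at most $m+2n^2$ members, each bounded by $2$ in absolute value on $X$. The number of width vectors is therefore at most

$$W=(2+\log_2(1/\epsilon))^{m+2n^2}.$$

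**Algorithm 1** Sample and refit

> **Input:** $\epsilon$, and sample sizes $N_r=\lceil MWr^{-k}\log(2/\epsilon)\rceil$.
>
> **Initialization (stage $r=1$):** Query $N_1$ uniform points of $X$ with threshold $0$. Let $g$ be a model that fits them. Store its functions $\alpha_1,\dots,\alpha_n$ for the rest of the run. Set $v\leftarrow0$.
>
> **for** $r=\frac12,\frac14,\dots,\epsilon$ **do**
>
> 1. Let $\mathcal L$ consist of the coordinates $x_i$, all $\alpha_i-\alpha_j$ with $i\neq j$, all $\alpha_i-v$, and the walls of $g$.
> 2. Query $N_r$ independent points from $p_r=p_{\mathcal L}$ with threshold $\theta=v-6r$.
> 3. Replace $g$ by any model that fits these queries.
> 4. Replace $v$ by the largest answer, and let $\hat x$ be the point that received it.
>
> **end for**
>
> **Output:** $\hat x$.

**Proposition 1.** *There is $M=M(m,n,\Delta)$ such that, for every game in $\mathcal G$, the following holds with probability at least $1-\epsilon$. The threshold of each stage $r$ is at least $V-16r$, and the output satisfies $f(\hat x)\ge V-5\epsilon$.*

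Theorem 1(a) follows. The algorithm makes $\tilde O(\epsilon^{-k})$ queries, and committing to its output costs a further $O(\epsilon T)$ in expectation. Take $\epsilon\asymp T^{-1/(k+1)}$.

*Proof of Proposition 1.* We will choose a small constant $\eta$, and after it a large $M$. In this subsection the constants $c,C$ depend on neither. In particular, each inequality $C\delta\le c\epsilon$ that we use holds once $M$ is large.

For a stage with threshold $\theta$ and a model $g$, let

$$D_g=\{x\in X:\ |\max\{g(x),\theta\}-\max\{f(x),\theta\}|>2\delta\}.$$

Consider the family consisting of all the sets $D_g$ and the set $\{f\ge V-4r\}$. Call stage $r$ *good* if its sample meets every member that has sampling probability at least $\eta r^k/W$.

Each member is a Boolean combination of at most $C$ halfspaces, so the family has VC dimension at most $C$. We use the net theorem of [BEHW89]: in VC dimension $D$, a sample of size $O((D\log(2/\rho)+\log(1/\zeta))/\rho)$ meets all members of probability at least $\rho$, except with probability $\zeta$. For large $M$, each stage is thus good with conditional probability at least $1-\epsilon^2$. There are at most $1/\epsilon$ stages, so we may assume that all are good.

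A fitting model exists almost surely. If $g$ fits, then $D_g$ misses the sample, and hence

$$p_r(D_g)<\eta r^k/W,\tag{1}$$

where $p_1$ is the uniform distribution.

We show by induction that each stage $r\le\frac12$ starts with

$$V-10r\le v\le V+\delta,\qquad\text{and hence}\qquad V-16r\le\theta\le V-5r.\tag{2}$$

This holds for $r=\frac12$. Suppose it holds up to stage $r$. By Claim 2 below, if $\eta$ is small then some sampled point has $f\ge V-4r$. The new $v$ therefore lies in $[V-4r-\delta,V+\delta]$, which gives (2) for $r/2$. Moreover

$$\max\{f(\hat x),\theta\}\ge V-4r-2\delta>V-5r\ge\theta,$$

so $f(\hat x)\ge V-5r$. ∎

The claims rest on three geometric facts, Lemmas 1–3, which are stated and proved after them.

**Claim 1.** *For every action $j$, one of the stored functions $\alpha_i$, which we call $\hat a_j$, satisfies $|\hat a_j-a_j|\le C\delta$ on $X$.*

*Proof.* Let $x$ witness the gap for $j$, and put $X_j=(1-\frac\Delta4)x+\frac\Delta4X$. On $X_j$, action $j$ beats every other action by at least $\Delta/2$. If $\eta\le\frac12(\Delta/4)^d$, then by (1) at least half of $X_j$ lies outside the set $D_g$ of the initial model. So some $\alpha_i$ is within $2\delta$ of $a_j$ on a fraction at least $(\Delta/4)^d/(2n)$ of $X$. Apply Lemma 1. ∎

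**Claim 2.** *If (2) holds up to stage $r$ and the earlier stages are good, then $p_r\{f\ge V-4r\}\ge cr^k/W$.*

*Proof.* Let $x^*$ be optimal, and give the label $0$ to the action $j(x^*)$. For $j\ne0$ put $\psi_j=b_0-b_j$ and $\phi_j=a_0-a_j$. Let

$$K=\{x\in X:\psi_j(x)\ge0\text{ for all }j\ne0\}.$$

Apply Lemma 1 on $X_0$ to the coordinates and to the nonzero functions $\phi_j-\phi_j(x^*)$. It gives $x^\circ\in X_0$ with every coordinate at least $c$, such that

$$\sigma_j:=\phi_j(x^\circ)-\phi_j(x^*)\quad\text{satisfies}\quad|\sigma_j|\ge c\operatorname{osc}_X\phi_j.\tag{3}$$

As in [Ano], we mix the optimum with this safe point, setting $x(t)=(1-t)x^*+tx^\circ$. All coordinates and all $\psi_j$ are at least $ct$ at $x(t)$. So $K$ contains a ball of radius $ct$ about $x(t)$.

*Case 1: $k=m-2$.* Let $\sigma=\operatorname{osc}_Xa_0$ and $t=\min\{1,r/\sigma\}\ge r$. The set $F=x^*+t(X_0-x^*)$ has volume at least $ct^d$, and $f=a_0\ge V-r$ on it.

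Give $\hat a_0-v$ the width $\min\{2,16r\}$, and give every other function the width $2$. Then $F\subseteq R(\ell)\subseteq\{|a_0-v|\le17r\}$. Since $\sup_X|a_0-v|\ge\sigma/2$, Lemma 1 gives $\operatorname{vol}R(\ell)\le Ct$. Hence $p_r(F)\ge ct^{d-1}/W\ge cr^k/W$.

In the remaining cases $k=\lfloor(n-3)/2\rfloor$. Split the other actions according to whether they would hurt the leader at $x^*$:

$$U=\{j\ne0:\phi_j(x^*)>\epsilon\},\qquad L=\{j\ne0:\phi_j(x^*)\le\epsilon\}.$$

We have $|U|+|L|\le n-1\le2k+3$, so one of the two sets has at most $k+1$ elements. This is why only half of the follower's actions count in the exponent.

*Case 2: $|U|\le k+1$.* Let $w=x(r)$. Each $j\in L\cup\{0\}$ has $a_j(w)\ge V-2r$. Let $E$ be the set of $x$ such that

$$|x_i-w_i|\le w_i/2\quad\text{for all }i,$$

$$|\hat a_j(x)-\hat a_j(w)|\le\tau_j:=r+\max\{a_j(w)-V,0\}\quad\text{for }j\in L\cup\{0\}.$$

Then $E\subseteq X$, and $a_j\ge V-4r$ on $E$ for every $j\in L\cup\{0\}$. So $f\ge V-4r$ at each point of $E$ where $\psi_j>0$ for all $j\in U$. By Lemma 2, such points fill a fraction at least $cr^k$ of $E$. Finally, $w_i\ge c\epsilon$ and $|\hat a_j(w)-v|\le13\tau_j$, so Lemma 3 applies to $E$ and gives the bound.

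*Case 3: $|L|\le k+1$.* Take $Z=Q_r$ in Claim 3. ∎

**Claim 3.** *Suppose that $|L|\le k+1$. There are convex bodies $Q_r\subseteq K\cap\{a_0\ge V-2r\}$ and a constant $c_*>0$ such that, under the hypotheses of Claim 2,*

$$p_r(Z)\ge\frac{c_*r^k}{W}\cdot\frac{\operatorname{vol}Z}{\operatorname{vol}Q_r}\qquad\text{for all measurable }Z\subseteq X\cap Q_r^+,\tag{4}$$

*where $Q^+=Q+(Q-Q)$.*

*Proof.* **Step 1: the bodies.** We have $\phi_j(x(t))=\phi_j(x^*)+t\sigma_j$. For $j\in U$, the inequality

$$|\phi_j(x(t))|\ge\tfrac13\big(\phi_j(x^*)+t|\sigma_j|\big)\tag{5}$$

can fail only when $\frac12\phi_j(x^*)<t|\sigma_j|<2\phi_j(x^*)$. This excludes at most one of the $n$ values $r,r/4,\dots,r/4^{n-1}$. So one of these values, $t_r$, satisfies (5) for all $j\in U$.

Put $x^r=x(t_r)$ and $\gamma_{j,r}=|\phi_j(x^r)|$. Let $Q_r$ be the set of $x\in K$ that lie in the following *bands*:

$$|a_0(x)-a_0(x^r)|\le r,\qquad|\phi_j(x)-\phi_j(x^r)|\le\gamma_{j,r}/2\quad(j\in U).$$

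By (5), $\gamma_{j,r}\ge\epsilon/3$. Every point in the bands therefore satisfies

$$a_0(x)\ge V-2r\qquad\text{and}\qquad|\phi_j(x)|\ge\epsilon/6\quad(j\in U).\tag{6}$$

By (3) and (5), $\gamma_{j,r}\ge cr\operatorname{osc}_X\phi_j$. Hence $Q_r$ contains a ball of radius $cr$ about $x^r$.

We next compare two consecutive scales $r,r'$, taken in either order. The numbers $t_r,t_{r'}$ are at most $\frac12$ and within a constant factor of each other. Therefore $x^{r'}$ is a convex combination of $x^r$ and one of $x^*,x^\circ$, with weight at least $c$ on $x^r$. By (5), the band widths at the two scales are also within constant factors. It follows that $x^{r'}+c(Q_r-x^r)\subseteq Q_{r'}$.

Use this inclusion in both directions. Together with $\|x^r-x^{r/2}\|\le Cr$ and the ball inside $Q_r$, it gives

$$\operatorname{vol}Q_{r/2}\ge c\operatorname{vol}Q_r,\qquad Q_{r/2}^+\subseteq w+C(Q_r-Q_r)\quad\text{for every }w\in Q_r.\tag{7}$$

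For $r=\frac12$, inequality (4) holds because $X$ is one of the sets $R(\ell)$ and $\operatorname{vol}Q_{1/2}\ge c$.

Now assume (4) for a good stage $r$ with threshold $\theta$. Write $Q=Q_r$, and let $g,v$ be the values at the end of that stage. By (1) and (4),

$$\operatorname{vol}(D_g\cap Q^+)\le(\eta/c_*)\operatorname{vol}Q.\tag{8}$$

**Step 2: a set on which $g$ is affine.** The body $Q$ is defined by at most $C$ inequalities $\chi\ge0$. Each $\chi$ is a coordinate, a function $\psi_j$, or the slack on one side of a band. By Lemma 1 there are a constant $c_1$ and a point $w\in Q$ such that

$$|h(w)|\ge c_1\sup_Q|h|\quad\text{whenever $h$ is one of the $\chi$ or a wall of }g.\tag{9}$$

Recall that $Q$ contains a ball of radius $cr$ about $x^r$. So every coordinate, every $\psi_j$ and every wall has absolute value at least $cr$ at $w$. Also, the slack of $w$ on either side of a band is at least $c_1$ times the half-width of that band.

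Let $E$ be the set of $x$ with $|h(x)-h(w)|\le\tau_h$ for the following members of the next stage's list:

- each coordinate and each wall of $g$, with $\tau_h=|h(w)|/2$;
- $h=\hat a_0-v$, with $\tau_h=c_1r/2$;
- $h=\hat a_0-\hat a_j$ for $j\in U$, with $\tau_h=c_1\gamma_{j,r}/4$.

In each case $\tau_h\ge c\max\{|h(w)|,\epsilon\}$, so Lemma 3 applies to $E$. In each case we also have $\operatorname{osc}_Qh\le C\tau_h$. Thus, for a constant $c_2\le c_1$,

$$w+c_2(Q-Q)\subseteq E.\tag{10}$$

The set $E$ lies in $X$. By Claim 1 and the slack of $w$, it lies in all the bands. No wall changes sign on $E$, so $g$ coincides there with a single affine function $\bar g$.

Let $Q'=w+c_2(Q-w)$, a subset of $E\cap Q$. Almost everywhere on $Q'$ we have $f=a_0\ge\theta+3r$. For small $\eta$, (8) then shows that $|\bar g-a_0|\le2\delta$ on at least half of $Q'$. By Lemma 1, $|\bar g-a_0|\le C\delta$ on all of $Q'$. Extrapolating this affine function gives

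$$|\bar g-a_0|\le C\delta\quad\text{on }w+2(Q-w).\tag{11}$$

**Step 3: $E$ is not too large.** We claim that

$$G:=\{x\in E:\psi_j(x)\ge0\text{ for all }j\in L\}\subseteq w+2(Q-w).\tag{12}$$

Suppose not. The convex set $G$ contains $Q'$, so it contains a boundary point $\bar x$ of $w+2(Q-w)$. Some defining function $\chi$ of $Q$ then has $\chi(\bar x)=-\chi(w)<0$.

Put $Y=\frac34\bar x+\frac14Q'$. It lies in $G$ and in $w+2(Q-w)\subseteq Q^+$. By (9), $\chi\le2\chi(w)$ on $Q'$, so $\chi<0$ on $Y$. Points of $G$ satisfy all the inequalities defining $Q$, except possibly $\psi_j\ge0$ for $j\in U$. Hence $\chi=\psi_j$ for some $j\in U$.

On $Y$, this action beats action $0$, which in turn is at least as good as every action in $L$. So the follower's response lies in $U$. By (6) and $\theta\le V-5r$,

$$|\max\{f,\theta\}-a_0|\ge\epsilon/6\quad\text{on }Y.$$

On the other hand, (11) gives $|\max\{g,\theta\}-a_0|\le C\delta$ on $Y$. For large $M$ it follows that $Y\subseteq D_g\cap Q^+$. But $\operatorname{vol}Y=(c_2/4)^d\operatorname{vol}Q$, which contradicts (8) for small $\eta$. This proves (12).

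Since $|L|\le k+1$, Lemma 2 and (12) give

$$cr^k\operatorname{vol}E\le\operatorname{vol}G\le2^d\operatorname{vol}Q.$$

By (7) and (10), $Q_{r/2}^+\subseteq w+C(E-w)$. For $Z\subseteq X\cap Q^+_{r/2}$, Lemma 3 now yields

$$p_{r/2}(Z)\ge\frac{c\operatorname{vol}Z}{W\operatorname{vol}E}\ge\frac{c_3r^k}{W}\cdot\frac{\operatorname{vol}Z}{\operatorname{vol}Q_{r/2}}.$$

The constant $c_3$ does not depend on $c_*$, which entered only through the requirement that $\eta/c_*$ be small. So the constants do not deteriorate from stage to stage. Let $c_*$ be the smaller of $c_3$ and the constant for $r=\frac12$. Then choose $\eta$, and then $M$. ∎

**Lemma 1.** *Let $Q$ be a convex body and $h\not\equiv0$ an affine function. The set where $|h|\le\rho\sup_Q|h|$ fills at most a fraction $4d\rho$ of $Q$. In particular, if $|h|\le\xi$ on a fraction $\pi$ of $Q$, then $\sup_Q|h|\le4d\xi/\pi$.*

*Proof.* We may assume that $\rho<\frac14$ and that the set is nonempty. Then $\operatorname{osc}_Qh\ge\frac12\sup_Q|h|$. So the set lies in a slab whose thickness is at most $4\rho$ times the width of $Q$ in the direction $\nabla h$.

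Over any section orthogonal to $\nabla h$, the body $Q$ contains two cones whose heights add up to this width. The section therefore has $(d-1)$-volume at most $d\operatorname{vol}Q$ divided by the width. Integrate across the slab. ∎

**Lemma 2.** *Let $E\subseteq X$ be a convex body symmetric about $w$. Let $h_1,\dots,h_J:X\to[-1,1]$ be affine, with $J\le k+1$ and all $h_i(w)\ge\rho$, where $0<\rho\le1$. Then all the $h_i$ are positive on a fraction at least $c\rho^k$ of $E$.*

*Proof.* Assume $J\ge1$. Cover $[-1,1]^{J-1}$ by at most $(3/\rho)^{J-1}$ cubes of side $\rho$. Under $(h_1,\dots,h_{J-1})$, one cube has a preimage $Y\subseteq E$ of volume at least $(\rho/3)^{J-1}\operatorname{vol}E$.

The set $w+\frac12(Y-Y)$ lies in $E$, is symmetric about $w$, and has volume at least $2^{-d}\operatorname{vol}Y$. On this set, $h_i\ge\rho/2$ for $i<J$. By symmetry, $h_J\ge h_J(w)$ on at least half of it. ∎

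**Lemma 3.** *Let $w\in X$. Let $E$ be defined by inequalities $|h(x)-h(w)|\le\tau_h$ for some members $h$ of $\mathcal L$, including all coordinates, where $\tau_h\ge c_0\max\{|h(w)|,\epsilon\}$. For each $\Gamma\ge1$ there is $c'=c'(c_0,\Gamma,d)>0$ such that*

$$p_{\mathcal L}(Z)\ge\frac{c'\operatorname{vol}Z}{W\operatorname{vol}E}\qquad\text{for all measurable }Z\subseteq X\cap\big(w+\Gamma(E-w)\big).$$

*Proof.* If a function occurs in several inequalities, keep the tightest one. For each $h$ that occurs, let $\ell_h$ be the least allowed width that is at least $\min\{2,|h(w)|+\Gamma\tau_h\}$. Give the other functions width $2$. Then $Z\subseteq R(\ell)$.

For each $h$ that occurs we have $\ell_h+|h(w)|\le\Gamma'\tau_h$, where $\Gamma'$ depends only on $c_0$ and $\Gamma$. Hence $R(\ell)\subseteq w+\Gamma'(E-w)$. If $\operatorname{vol}Z>0$, this width vector is chosen with probability at least $1/W$. ∎

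### 2.2 The lower bound: hiding the tip of a large region

We generalize Table 1. Let $q\ge1$ satisfy $2q+3\le n$, and let $0<s\le1/100$. The hidden parameter $z$ is a probability vector on the first $q+1$ rows, with all $z_i\le2/3$. Put

$$S(x)=x_1+\dots+x_{q+1},\qquad\lambda_i(x)=x_i-z_iS(x),\qquad\lambda_{\max}=\max_{i\le q+1}\lambda_i.$$

The $\lambda_i$ sum to zero, so $\lambda_{\max}\ge0$ and $|\lambda_i|\le q\lambda_{\max}$. We use two versions of a pair of affine functions $u,e$.

- **Version I** ($m\ge q+2$): put $y=x_{q+2}+\dots+x_m$, $u=y-\frac12$ and $e=0$.
- **Version II** ($m\ge q+3$): put $y=x_{q+2}$, $y'=x_{q+3}+\dots+x_m$, $u=s-y+y'$ and $e=y'$.

The follower has an action $0$, and actions $i^+,i^-$ for each $i\le q+1$. His payoffs are

$$b_{i^+}=\lambda_i+u,\qquad b_{i^-}=\lambda_i-u,\qquad b_0=3s-2u-e,$$

rescaled from $[-4,4]$ to $[0,1]$. The leader has one payoff function $a^+$ for all the actions $i^+$, and another, $a^-$, for $0$ and all the $i^-$. We will always have $a^-\ge a^+$ on $\{u\ge0\}$. Define

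$$P_z=\{x:\ u>0,\ \lambda_{\max}+3u+e\le3s\}.$$

**Lemma 4.** *These games have gap at least $1/160$. The leader's payoff $f_z$ equals $a^-$ on $\{u\le0\}\cup P_z$ and $a^+$ elsewhere. There are $N\ge cs^{-q}$ values of $z$ whose sets $P_z$ are disjoint.*

*Proof.* The following points exist in both versions. At each of them, the named action wins by at least $1/20$ before rescaling.

- For $i^+$, take $x_i=S\ge\frac14$ and $u\ge\frac14$. Then $\lambda_i\ge\frac1{12}$, and the other $\lambda_{i'}$ are at most $0$.
- For $i^-$, take $x_i=S\ge\frac12$, $u=-\frac1{12}$ and $e=0$. Then $\lambda_i\ge\frac16$, and $b_{i^-}-b_0\ge\frac1{12}-3s$.
- For $0$, take $\lambda_{\max}=0$, $u=-\frac14$ and $e=0$.

If $u<0$, each $i^-$ beats $i^+$. If $u=0$, they tie. If $u>0$, each $i^+$ beats $i^-$, and action $0$ is a best response exactly on $P_z$. This gives the formula for $f_z$.

On $P_z$ we have $S\ge\frac14$, because $y\le\frac12+s$ in Version I, while $y'\le3s$ and $y\le4s$ in Version II. Also $\lambda_{\max}\le3s$ there. Hence $|x_i/S-z_i|\le12qs$ for all $i\le q+1$. Choose the values of $z$ at mutual distance at least $25qs$ in the maximum norm. ∎

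Deleting action $0$ gives the *baseline*, which pays $a^-$ on $\{u\le0\}$ and $a^+$ elsewhere. This payoff function does not depend on $z$.

*Proof of Theorem 1(b).* Use Version I with $q=k$, $a^-=(1+u)/2$ and $a^+=0$. Then $V=(1+s)/2$, and $f_z\le\frac12$ outside $P_z$. Fix the algorithm's randomness and run it on the baseline. Its run on game $z$ is identical until it first enters $P_z$.

For the first bound take $s=4\epsilon$, so that every $\epsilon$-optimal point lies in $P_z$. A baseline run of $\tau$ rounds, together with its output, touches at most $\tau+1$ of the sets $P_z$. The algorithm fails for all other $z$. Averaging over its randomness, success probability $2/3$ requires $\tau+1\ge2N/3$.

For the regret, consider the first $\lfloor N/2\rfloor$ baseline rounds with $u>0$, or all such rounds if there are fewer. For at least half of the $z$, these rounds miss $P_z$. In such a game, either there are $\lfloor N/2\rfloor$ rounds that each lose at least $\frac12$, or all $T$ rounds lose at least $s/2$. The regret averaged over $z$ is therefore at least $\frac14\min\{\lfloor N/2\rfloor,sT\}$. Take $s=T^{-1/(k+1)}$. ∎

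## 3 The harder setting: Learning to commit from noisy payoffs

**Theorem 2.** *Let $m,n\ge3$, and consider noisy feedback on $\mathcal G$. Put*

$$\kappa=\max\{3,k+2\}=\max\big\{3,\ \min\{m,\lceil n/2\rceil\}\big\}.$$

*(a) Regret $\tilde O(T^{1-1/\kappa})$ is achievable.*

*(b) If $\Delta\le1/160$, every algorithm has worst-case regret $\Omega(T^{1-1/\kappa})$.*

*(c) If the leader also sees her realized row $i_t$, then (b) holds with $m-1$ in place of $m$ in the last expression for $\kappa$. So the rate in (a) remains optimal whenever $m>\lceil n/2\rceil$, and in particular when $m=n$.*

*Proof of (a).* Run Algorithm 1 and then commit to its output. To answer a query at $x$, play $x$ repeatedly. After $i$ plays, let $\hat f_i$ be the average reward and put $\rho_i=\sqrt{2\log T/i}$. Stop as soon as $\rho_i\le\delta$ or $\hat f_i+\rho_i\le\theta$, and answer $\max\{\hat f_i,\theta\}$.

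By Hoeffding's inequality, $|\hat f_i-f(x)|\le\rho_i$ throughout the run, except with probability $2/T^2$. On this event every answer is valid. Off it, if no model fits, the algorithm may continue arbitrarily.

Let $\xi=\max\{\delta,\theta-f(x)\}$. The query uses at most $C\xi^{-2}\log T$ rounds. On the event of Proposition 1, each of these rounds loses at most $16r+\xi$. A query in stage $r$ therefore costs $\tilde O(r\epsilon^{-2})$. Including the failure events, the total regret is

$$\sum_r\tilde O\big(r^{1-k}\epsilon^{-2}\big)+O(\epsilon T)=\tilde O\big(\epsilon^{1-\kappa}+\epsilon T\big).$$

The same bound holds if the horizon ends during exploration. Take $\epsilon\asymp T^{-1/\kappa}$. ∎

*Proof of (b) and (c).* All rewards are Bernoulli with means in $[\frac14,\frac34]$. Two such distributions whose means differ by $\xi$ have KL divergence at most $6\xi^2$.

We first prove the bound $\Omega(T^{1-1/(q+2)})$ for the games of Section 2.2, by the usual bandit argument [ACFS02].

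- For (b), use Version I with $a^-=(1+u)/2$ and $a^+=\frac12$. On $P_z$ we have $u\le s$, so the mean reward differs from the baseline by at most $s/2$. Here $V=(1+s)/2$.
- For (c), use Version II with $a^+=\frac12-\frac14(y+y')$ and $a^-=a^++s/4$. The two columns differ by $s/4$ in every row. The set $P_z$ contains a point with $y=y'=0$, so $V=\frac12+s/4$. Also $u\le0$ forces $y\ge s$, and hence $a^-\le\frac12$.

In both cases a round outside $P_z$ loses at least $s/4$, and its observation has the baseline distribution. A round inside $P_z$ contributes KL divergence at most $2s^2$.

Let $T_z$ count the rounds in $P_z$. For some $z$, its baseline expectation is at most $T/N$. By the chain rule and Pinsker's inequality, its expectation in game $z$ is at most

$$T/N+T\sqrt{s^2T/N}.$$

For $s=cT^{-1/(q+2)}$ with $c$ small, this is at most $T/2$. The regret is then at least $sT/8$. Take $q=k$ for (b), and $q=\min\{m-3,\lfloor(n-3)/2\rfloor\}$ for (c), whenever these are positive.

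It remains to prove $\Omega(T^{2/3})$ with three follower actions, even when $i_t$ is seen. Define $\lambda_1$ and $\lambda_2=-\lambda_1$ as in Section 2.2 with $q=1$, and let $y=x_3+\dots+x_m$. For $\gamma=T^{-1/3}$, put

$$b_1=\lambda_1,\quad b_2=\lambda_2,\quad b_0=y,\qquad a_1=a_2=\tfrac12-\tfrac y4,\quad a_0=a_1+\gamma.$$

After rescaling the $b_j$ from $[-1,1]$ to $[0,1]$, the vertices of $X$ witness a gap of $1/6$. Action $0$ is played on $K_z=\{|\lambda_1|\le y\}$, and $V=\frac12+\gamma$.

Draw $z_1$ uniformly from $[\frac13,\frac23]$. A fixed $x$ belongs to $K_z$ with probability at most $12y$. Indeed, if $y\le\frac12$, the condition confines $z_1$ to an interval of length at most $4y$.

The baseline game, without action $0$, is also in $\mathcal G$. The algorithm's regret there is $R_0=\frac14\mathbb E\sum_ty(x_t)$. We may assume $R_0\le T^{2/3}/2304$, since otherwise we are done.

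Averaged over $z$, the KL divergence from the baseline run to the run in game $z$ is at most $6\gamma^2\cdot12\cdot4R_0\le\frac18$. The average total variation distance is therefore at most $\frac14$.

In game $z$, a round loses at least $\gamma$ unless $x_t\in K_z$ and $y(x_t)<4\gamma$. In the baseline run, the expected number of such rounds, averaged over $z$, is at most $48\gamma T$. In game $z$ the corresponding average is then at most $48\gamma T+T/4\le T/2$. So the average regret is at least $\gamma T/2=T^{2/3}/2$. ∎

## 4 Learning to persuade from payoffs alone

We return to the sender and the receiver. The rows are now states, drawn independently from a known prior $\mu$ with $\mu_{\min}=\min_i\mu_i>0$. A signaling scheme is a finitely supported distribution of posteriors $x\in X$ with mean $\mu$ [KG11]. The receiver plays $j(x)$ at the realized posterior.

As in Table 1, the sender's payoff is a deterministic function of the receiver's action, so each $a_j$ is constant. She sees the state, the signal and her payoff $f(x)$. Her regret is measured against the value $\mathrm{OPT}$ of the best scheme. Constants may now depend on $\mu_{\min}$.

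**Theorem 3.** *In this model, for games in $\mathcal G$ and any fixed full-support prior, regret $\tilde O(T^{k/(k+1)})$ is achievable. If $k\ge1$ and $\Delta\le1/160$, there is a full-support prior, depending only on $m,n$, for which every algorithm has worst-case regret $\Omega(T^{k/(k+1)})$. The lower bound holds even if the sender's payoffs are known and lie in $\{0,1\}$.*

*Proof of the upper bound.* We solve the dual of the persuasion problem by cutting planes. The reduction of signaling to dual separation is due to [BCKS16], and here Algorithm 1 supplies the separation step.

Any posterior can be induced with probability $\mu_{\min}$. So one evaluation of $f$ takes $1/\mu_{\min}$ rounds in expectation. Let

$$\mathcal D=\{\nu\in\mathbb R^m:\ \nu\cdot\mu=0,\ \nu_i\ge-1\text{ for all }i\}.$$

This set has dimension $d$, and $\|\nu\|_\infty\le1/\mu_{\min}$ on it.

For $\nu\in\mathcal D$, the function $f(x)-\nu\cdot x$ is, after rescaling, the leader's payoff in a game of $\mathcal G$ with the same $B$. Its maximum is at least $\mathrm{OPT}$, since that is its average under an optimal scheme. By Theorem 1(a), $\tilde O(\epsilon^{-k})$ evaluations find, with probability $1-\epsilon$, a point $x^\nu$ such that

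$$f(x^\nu)-\nu\cdot x^\nu\ge\mathrm{OPT}-\epsilon.\tag{13}$$

Evaluate $f$ at the vertices of $X$ and place them in a set $\mathcal P$. Starting with the body $\mathcal D$, repeat the following step. Take the centroid $\nu$ of the current body, add $x^\nu$ to $\mathcal P$, and discard all $\nu'$ with $\nu'\cdot x^\nu<\nu\cdot x^\nu$. If $x^\nu=\mu$, then by (13) revealing nothing is $\epsilon$-optimal, and we commit to that.

Otherwise the cut is a hyperplane through the centroid, and such a cut retains at most a fraction $1-1/\mathrm e$ of the volume [Grü60]. We stop after $O(\log(1/\epsilon))$ steps, when the remaining fraction is below $\epsilon^d$.

For the final $\mathcal P$, let $\Phi(\nu)=\max_{x\in\mathcal P}(f(x)-\nu\cdot x)$. By linear programming duality, the best scheme with posteriors in $\mathcal P$ has value $\min_{\nu\cdot\mu=0}\Phi(\nu)$. Since $\Phi(0)\le1$ and $\Phi(\nu)\ge-\nu_i$ for all $i$, a minimizer $\nu^*$ lies in $\mathcal D$.

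By the volume bound, the set $\nu^*+\epsilon(\mathcal D-\nu^*)$ contains a discarded point. At that point $\Phi\ge\mathrm{OPT}-\epsilon$, by (13). The function $\Phi$ is $1$-Lipschitz in the maximum norm, so

$$\Phi(\nu^*)\ge\mathrm{OPT}-\epsilon-2\epsilon/\mu_{\min}.$$

Committing to the best scheme on $\mathcal P$ gives regret $\tilde O(\epsilon^{-k}+\epsilon T)$, including the failure events. Take $\epsilon\asymp T^{-1/(k+1)}$. ∎

*Proof of the lower bound.* Use Version I with $q=k$, $a^-=1$ and $a^+=0$. Call the first $k+1$ states guilty, and give each of them prior mass $\omega=\frac1{4(k+1)}$. Spread the remaining mass $\frac34$ evenly over the other, innocent, states.

In game $z$, the sender can induce with probability $\omega$ the posterior whose guilty part is $(\frac12-s)z$ and whose innocent mass is spread evenly. This posterior lies in $P_z$. She can pool the remaining guilty mass with an equal innocent mass, which gives a posterior with $u=0$. Hence

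$$\mathrm{OPT}\ge\omega+2\Big(\tfrac14-\omega\big(\tfrac12-s\big)\Big)=\tfrac12+2\omega s.$$

Under every scheme, the realized posterior satisfies $\mathbb E[2(1-y)]=\frac12$. The conditional expected regret of round $t$ is therefore at least the conditional expectation of

$$H_z(x_t)=2\omega s+2(1-y(x_t))-f_z(x_t).$$

Call a round a *probe* if $0<u(x_t)\le s$. Every visit to $P_z$ is a probe. We have $H_z\ge2\omega s$ outside $P_z$, $H_z\ge\frac12$ at a probe outside $P_z$, and $H_z\ge-2s$ on $P_z$.

Let $\tau$ be the earliest of three times: the first visit to $P_z$, the $\lfloor N/2\rfloor$-th probe, and $T$. Every round has nonnegative conditional expected regret, so the total regret is at least $\mathbb E\sum_{t\le\tau}H_z(x_t)$. This sum is always at least $-2s$.

Couple all the games to the baseline by using the same randomness for the algorithm, the states and the signals. For each outcome of that randomness, at least half of the sets $P_z$ are missed by the first $\lfloor N/2\rfloor$ baseline probes. For those $z$, the sum is at least $\min\{\frac12\lfloor N/2\rfloor,2\omega sT\}$. The regret averaged over $z$ is thus at least

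$$\tfrac12\min\big\{\tfrac12\lfloor N/2\rfloor,\ 2\omega sT\big\}-2s.$$

Take $s=T^{-1/(k+1)}$. ∎

Two questions remain open. If the leader sees her own row and $4\le m\le\lceil n/2\rceil$, Theorem 2 only places the exponent between $1-1/(m-1)$ and $1-1/m$. What is its value? And what is the exponent for persuasion when the sender's payoffs are noisy or depend on the state?
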